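# Sharp efficiency bounds for common designs in multiple-group mixed models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In random coefficient regression, statistically identical units may need different optimal designs if their numbers of observations differ. We determine how much group-specific designs can gain over one design common to all units. For given group sizes and numbers of observations, the largest gain over all models and criteria is the value of an explicit convex problem. With $N$ units the largest gain is $(1+o(1))\ln N/\ln\ln N$. It is $q+1$ for models with $q$ random effects and $4/3$ for random intercept models. For two groups, and also for one random effect, we find it exactly in terms of the ratio of the extreme numbers of observations. Straight line regression serves as an illustration.

## 1 Introduction

This work deals with common designs in multiple-group random coefficient regression (RCR) models, that is, with experiments in which all groups receive the same approximate design. If the units have the same statistical properties and the same number of observations, this restriction costs nothing (Schmelter (2007); see also Entholzner et al. (2005)). Prus (2020) derived equivalence theorems for criteria that depend on several designs. She found in straight line regression that the optimal group-designs can differ considerably once the numbers of observations differ. We ask how much precision this difference can be worth.

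Algorithms for optimal group-designs were given in Prus and Filová (2024). In Matthews (2020) clusters of unequal size were allocated to the sequences of a stepped wedge trial. In van Breukelen et al. (2007) unequal and equal cluster sizes were compared under a fixed treatment allocation. None of these works bounds the gain from group-specific designs for general regression functions. Two elementary bounds are available: concavity bounds the gain by the number of groups, and the theorem of Kiefer and Wolfowitz (1960) bounds it by the number of parameters.

We obtain the exact worst case for every choice of group sizes and numbers of observations. The common design that achieves it is a mixture of the group-designs, with weights that do not depend on the model. The comparison holds in Loewner ordering and therefore covers all usual criteria at once. We also give sharp bounds in terms of the covariance structure, and we show that the worst case is much worse if the covariance matrix is unknown.

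In Section 2 we derive the bounds that depend only on the sizes. Section 3 treats the covariance structure of the random effects. Section 4 contains examples, and Section 5 lists what remains open.

## 2 Efficiency Bounds for Common Designs

### 2.1 Model specification and design criteria

There are $N$ units in $s$ groups. Group $i$ has $n_i$ units with $m_i$ observations each:
$$Y_{ijh}=G(x_{ih})\beta_{ij}+\varepsilon_{ijh},\qquad x_{ih}\in\mathcal X .$$
Here $G$ is an $l\times p$ matrix of regression functions with compact range. The parameters $\beta_{ij}$ have unknown mean $\beta_0$ and covariance matrix $D=UU^\top$, where $U$ is $p\times q$ and $q=\operatorname{rank}D$. The errors have zero mean and non-singular covariance matrix $\Sigma$. All these random vectors are uncorrelated. This is the model of Prus (2020) with statistically identical units. By a *model* we mean a choice of $\mathcal X$, $G$, $\Sigma$ and $D$. We put
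$$\nu_i=\frac{n_i}{N},\qquad \bar m=\sum_i\nu_im_i,\qquad \mu_i=\frac{\nu_im_i}{\bar m},\qquad R=\frac{\max_i m_i}{\min_i m_i}.$$

A design $\xi$ is a finitely supported probability measure on $\mathcal X$, with moment matrix $M(\xi)=\int G^\top\Sigma^{-1}G\,d\xi$. We assume that some moment matrix is non-singular. Inequalities between matrices refer to Loewner ordering. For $X\ge0$ let
$$\psi(X)=X-XU(I+U^\top XU)^{-1}U^\top X. \tag{1}$$
This equals $(X^{-1}+D)^{-1}$ for non-singular $X$. Completing the square gives, for every matrix $C$ with $p$ rows,
$$\operatorname{tr}\big(C^\top\psi(X)C\big)=\min_B\Big\{\operatorname{tr}(B^\top B)+\operatorname{tr}\big((C-UB)^\top X(C-UB)\big)\Big\}. \tag{2}$$
Hence $\psi$ is continuous, non-decreasing and concave.

For group-designs $\boldsymbol\xi=(\xi_1,\dots,\xi_s)$ with $M_i=M(\xi_i)$, the information on $\beta_0$ per unit is
$$J(\boldsymbol\xi)=\sum_i\nu_i\,\psi(m_iM_i).$$
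If it is non-singular, the best linear unbiased estimator has covariance matrix $J(\boldsymbol\xi)^{-1}/N$. For a common design we write $J(\xi)=J(\xi,\dots,\xi)$. For a probability vector $\theta$ we write $\xi_\theta=\sum_j\theta_j\xi_j$ and $M_\theta=M(\xi_\theta)$.

The *L*-criterion is $\phi_L=\operatorname{tr}(LJ^-L^\top)$, with value $\infty$ if $L\beta_0$ is not estimable. The choice $L=c^\top$ gives the *c*-criterion. The *L*- and *D*-efficiencies are $\min\phi_L/\phi_L$ and $(\det J/\max\det J)^{1/p}$, where the optima are taken over all $\boldsymbol\xi$.

We define the **gain** of a model as the smallest $\lambda$ such that for every $\boldsymbol\xi$ some common design $\xi$ satisfies
$$J(\boldsymbol\xi)\le\lambda\,J(\xi).$$
The best common design then has efficiency at least $1/\lambda$ for the criteria above, and for any other isotonic and homogeneous function of $J$.

Singular moment matrices are allowed. Excluding them would not change our constants, since by concavity, moving mass $\delta$ to a non-singular design retains at least $(1-\delta)J$.

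We use two standard facts. The first is the Gauss–Markov theorem in the following form: for positive definite $C_i$ and positive weights $\omega_i$,
$$c^\top\Big(\sum_i\omega_iC_i^{-1}\Big)^{-1}c=\min\Big\{\sum_iz_i^\top C_iz_i:\ \sum_i\sqrt{\omega_i}\,z_i=c\Big\}. \tag{3}$$
The second is the minimax theorem (Sion (1958)). If $f(a,b)$ is continuous, concave in $a$ on a compact convex set and convex in $b$ on a convex set, then $\max_a\inf_bf=\inf_b\max_af$.

### 2.2 Exact bound for given sizes

Let $u=(\sqrt{\nu_1},\dots,\sqrt{\nu_s})^\top$. For an $s\times s$ matrix $S$ with spectral norm $\|S\|$ put
$$h_j(S)=\sum_i\frac{m_j}{m_i}S_{ij}^2,\qquad H(S)=\sum_jh_j(S),$$
and define
$$\Lambda=\min_{S:\ S^\top u=u}\ \max\big\{\|S\|^2,\ H(S)\big\}. \tag{4}$$
The following theorem shows that $\Lambda$ is the supremum of the gain over all models. It holds for arbitrary positive real $m_i$ and proportions $\nu_i$.

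**Theorem 1.**

a) *Let $S$ be a minimizer in (4) and $\theta_j=h_j(S)/H(S)$. Then $J(\boldsymbol\xi)\le\Lambda\,J(\xi_\theta)$ in every model and for all $\boldsymbol\xi$.*

b) *For every $\epsilon>0$ there are a model with $l=1$, $p=|\mathcal X|=s$ and $q\le s-1$, and a vector $c$, such that every common design has c-efficiency at most $(1+\epsilon)/\Lambda$.*

*Proof.* a) Since $S^\top u=u$, no column of $S$ vanishes, so all $\theta_j>0$. We prove the inequality for arbitrary positive definite $M_j$. The general case follows by continuity.

Fix $c$. By (3) there are $z_j$ with $\sum_ju_jz_j=c$ and
$$c^\top J(\boldsymbol\xi)^{-1}c=\sum_jz_j^\top Dz_j+\sum_j\frac{z_j^\top M_j^{-1}z_j}{m_j}.$$
The vectors $\tilde z_i=\sum_jS_{ij}z_j$ satisfy $\sum_iu_i\tilde z_i=c$. Applying the norm bound to each coordinate of $U^\top z_1,\dots,U^\top z_s$ gives
$$\sum_i\tilde z_i^\top D\tilde z_i\le\|S\|^2\sum_jz_j^\top Dz_j. \tag{5}$$
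Formula (3) with weights $\theta_j$ gives $\tilde z_i^\top M_\theta^{-1}\tilde z_i\le\sum_jS_{ij}^2\,z_j^\top M_j^{-1}z_j/\theta_j$. Therefore
$$\sum_i\frac{\tilde z_i^\top M_\theta^{-1}\tilde z_i}{m_i}\le\sum_j\frac{h_j(S)}{\theta_j}\,\frac{z_j^\top M_j^{-1}z_j}{m_j}=H(S)\sum_j\frac{z_j^\top M_j^{-1}z_j}{m_j}.$$
Adding this to (5) and using (3) once more, we obtain $c^\top J(\xi_\theta)^{-1}c\le\Lambda\,c^\top J(\boldsymbol\xi)^{-1}c$ for all $c$.

b) The claim is trivial for $\Lambda=1$, so let $\Lambda>1$. Consider
$$f(A,b;S,w)=\operatorname{tr}(SAS^\top)+\sum_j\frac{b_jh_j(S)}{w_j}.$$
Here $A\ge0$ is an $s\times s$ matrix, $b_j\ge0$ and $\operatorname{tr}A+\sum_jb_j=1$, while $S^\top u=u$ and $w$ is a positive probability vector. The function $f$ is linear in $(A,b)$ and jointly convex in $(S,w)$. Moreover,
$$\max_{A,b}f=\max\Big\{\|S\|^2,\ \max_j\frac{h_j(S)}{w_j}\Big\}\ge\max\{\|S\|^2,H(S)\}\ge\Lambda .$$
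By the minimax theorem some $(A,b)$ satisfies $f\ge\Lambda$ for all $(S,w)$.

Inserting $(S,\theta)$ from part a) yields $\operatorname{tr}\big(A(\Lambda I-S^\top S)\big)\le0$. For non-singular $A$ this would force $S^\top S=\Lambda I$, contradicting $S^\top u=u$. Thus $A$ is singular.

Put $b_j'=b_j+\epsilon/s$. With $e_j$ the unit vectors, take
$$\mathcal X=\{1,\dots,s\},\quad G(j)=e_j^\top\big/\sqrt{m_jb_j'},\quad \Sigma=1,\quad D=A,\quad c=u .$$
If group $i$ is observed only at point $i$, then $J=\operatorname{diag}\big(\nu_i/(A_{ii}+b_i')\big)$ and $c^\top J^{-1}c=1+\epsilon$. A common design makes $c^\top\beta_0$ estimable only if all its weights $w_j$ are positive. In that case (3), with the $z_i^\top$ as the rows of $S$, gives
$$c^\top J^{-1}c=\min_Sf(A,b';S,w)\ge\Lambda. \qquad\square$$

The choice $S=I$ gives $\Lambda\le s$. For equal $m_i$ the choice $S=uu^\top$ gives $\Lambda=1$, which recovers the known optimality of common designs.

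**Remark 1.** Theorem 1 also covers groups with covariance matrices $\delta_iD$ and $\sigma_i^2\Sigma$, where $\delta_i,\sigma_i>0$. One replaces $m_i$ by $m_i\delta_i/\sigma_i^2$ and takes $\nu_i$ proportional to $n_i/\delta_i$.

### 2.3 Bounds in case of many groups

Let $\kappa=\sum_i\nu_im_i^2/\bar m^2$. This is one plus the squared coefficient of variation of the numbers of observations, and
$$\kappa\le\max_im_i/\bar m\le\min\{N,R\}. \tag{6}$$

**Theorem 2.**

a) *If $k\ge3$ is an integer and $\kappa\le(k/2)^k$, then $\Lambda\le k+1$.*

b) *For all integers $k,K\ge2$ there are integer sizes with $s=k$ and $N,R\le(K^3k)^k$, and a model with $p=k$ and $q=k-1$, such that every common design has D-efficiency at most*
$$\frac{(K+1)^2}{K(K-1)}\cdot\frac1k .$$

*Proof.* a) Splitting a group into parts with the same $m_i$ does not decrease the gain of any model. By Theorem 1 it does not decrease $\Lambda$. Let $r=k/2$. After splitting, we may assume that the groups, ordered by decreasing $m_i$, form consecutive blocks $I_0,\dots,I_k$ with
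$$\nu(I_0\cup\dots\cup I_t)=r^{t-k},\qquad\text{where }\nu(I)=\sum_{i\in I}\nu_i.$$
Then $\nu(I_0)\le1/\kappa$ and $\nu(I_t)\le r\,\nu(I_{t-1})$.

Put $m_i^{(0)}=m_i$ for all $i$. For $t\ge1$ let $a_t=\max_{i\in I_t}m_i$, and let $m_i^{(t)}$ equal $a_t$ on $I_{t-1}$, $m_i$ on $I_t$, and zero elsewhere. Define
$$T_t=\sum_i\nu_im_i^{(t)},\qquad v_i^{(t)}=\frac{u_im_i^{(t)}}{T_t},\qquad S=\sum_{t=0}^kv^{(t)}u^{(t)\top},$$
where $u^{(t)}$ agrees with $u$ on $I_t$ and vanishes elsewhere. Since $u^\top v^{(t)}=1$, we have $S^\top u=u$.

We have $m_i^{(t)}\le m_i$, with equality on $I_t$. Hence
$$\sum_{j\in I_t}h_j(S)=\frac1{T_t^2}\sum_i\frac{\nu_i(m_i^{(t)})^2}{m_i}\sum_{j\in I_t}\nu_jm_j\le1,$$
and so $H(S)\le k+1$.

Further, $SS^\top=\sum_t\nu(I_t)v^{(t)}v^{(t)\top}$. The term with $t=0$ has norm $\nu(I_0)\kappa\le1$. For $t\ge1$ we have $|v^{(t)}|^2\le a_t/T_t\le1/\nu(I_{t-1})$, so the $t$-th term has norm at most $r$. The $v^{(t)}$ with odd $t$ have disjoint supports, and so do those with even $t\ge2$. Thus $\|S\|^2\le1+2r=k+1$.

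b) Take the one-way layout $G(j)=e_j^\top$, $j=1,\dots,k$, with $\Sigma=1$ and
$$n_i=(K^2k)^{k-i},\qquad m_i=(K^3k)^i,\qquad D=\operatorname{diag}\Big(\frac1{Km_1},\dots,\frac1{Km_{k-1}},0\Big).$$
All information matrices are diagonal. If $\boldsymbol\xi$ assigns group $j$ to point $j$, then $J(\boldsymbol\xi)_{jj}\ge\nu_jm_jK/(K+1)$. A common design $\xi$ with weights $w_j$ has
$$J(\xi)_{jj}=\sum_i\frac{\nu_im_iw_j}{1+D_{jj}m_iw_j}\le w_j\sum_{i\le j}\nu_im_i+Km_j\sum_{i>j}\nu_i\le\nu_jm_j\,\frac{Kw_j+1/k}{K-1}.$$
The last step sums two geometric series with ratios $1/K$ and $1/(K^2k)$. Consequently
$$\sum_j\frac{J(\xi)_{jj}}{J(\boldsymbol\xi)_{jj}}\le\frac{(K+1)^2}{K(K-1)},$$
and the inequality between the arithmetic and geometric means completes the proof. $\square$

**Corollary 1.** *Under any one of the restrictions $N\le x$, $R\le x$ or $\kappa\le x$, the supremum of the gain over all sizes and models is*
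$$(1+o(1))\,\frac{\ln x}{\ln\ln x},\qquad x\to\infty.$$
*The same holds for the reciprocal of the D-efficiency of the best common design.*

*Proof.* The upper bound follows from part a) and (6). For the lower bound use part b) with $K=\lceil\ln k\rceil$, for which $\ln\big((K^3k)^k\big)=(1+o(1))k\ln k$. $\square$

### 2.4 Particular case of two groups

For $R\ge1$ define $\rho\in[0,1)$ and $\Lambda_2(R)$ by
$$R=\Big(\frac{1+\rho}{1-\rho}\Big)^3\,\frac{1-\rho+2\rho^2}{1+\rho+2\rho^2},\qquad \Lambda_2(R)=1+\frac{\rho^2(1+3\rho^2)}{(1+\rho^2)^2}. \tag{7}$$
The first expression has logarithmic derivative $6/(1-\rho^2)+(4\rho^2-2)/(1+3\rho^2+4\rho^4)>0$, so $\rho$ is well defined. The function $\Lambda_2$ increases from $1$ to $2$.

**Theorem 3.** *For $s=2$ and $m_2=Rm_1$, the maximum of $\Lambda$ over the proportions $\nu_1,\nu_2$ equals $\Lambda_2(R)$.*

*Proof.* We may assume $R=e^{2t}$ with $t>0$. Write $u=(\cos\varphi,\sin\varphi)^\top$ and $\tilde u=(-\sin\varphi,\cos\varphi)^\top$ with $0<\varphi<\pi/2$. The feasible matrices in (4) are $S=uu^\top+\tilde u(au+b\tilde u)^\top$ with real $a,b$. For $1<\lambda<2$,
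$$\|S\|^2\le\lambda\iff\frac{a^2}{\lambda-1}+\frac{b^2}{\lambda}\le1 .$$
With $P=\sinh t\sin2\varphi>0$ and $Q=\cosh t-\sinh t\cos2\varphi>0$ we have
$$H(S)=\operatorname{tr}(S^2)+(e^tS_{12}-e^{-t}S_{21})^2=1+b^2+\big((1-b)P-aQ\big)^2 .$$
Put $\alpha=\sqrt{(\lambda-1)(1-b^2/\lambda)}$ and $\eta=\sqrt{\lambda-1-b^2}$. Optimizing over $|a|\le\alpha$ shows that $\Lambda\le\lambda$ if and only if
$$\Psi(\varphi,b):=(1-b)P-\alpha Q-\eta\le0\quad\text{for some $b$ with }b^2\le\lambda-1. \tag{8}$$

Define $t_1(b)$ and $t_2(b)$ by $\sinh t_1=\alpha/(1-b)$ and $\sinh t_2=\eta/(1-b)$. The maximum of $\Psi$ over $\varphi$ is attained at $\tan2\varphi=(1-b)/\alpha$ and equals
$$\Psi^*(b)=(1-b)\big(\sinh(t-t_1)-\sinh t_2\big).$$
Direct calculation gives
$$\tanh t_1=\frac{\sqrt{(\lambda-1)(\lambda-b^2)}}{\lambda-b},\qquad \tanh t_2=\frac{\eta}{\sqrt{\lambda-2b}},$$
$$(1-b)\,t_1'=\sqrt{\frac{\lambda-1}{\lambda-b^2}},\qquad (1-b)\,t_2'=\frac{\lambda-1-b}{\eta\sqrt{\lambda-2b}}.$$

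Now take $b_0=2\rho^2/(1+\rho^2)$ and $\lambda=\Lambda_2(R)=1+b_0(1+b_0)/2$, so that $b_0^2<\lambda-1$. At $b=b_0$ the four expressions above equal
$$\frac{\rho(1+3\rho^2)}{1+\rho^2+2\rho^4},\qquad\rho,\qquad\rho,\qquad-\rho .$$
The first two values and (7) give $t_1+t_2=t$, and the last two give $t_1'+t_2'=0$. Hence $\Psi^*$ and its derivative vanish at $b_0$. By (8), $\Lambda\le\lambda$ for all $\varphi$.

Let $\varphi_0$ maximize $\Psi(\cdot,b_0)$. The function $\Psi(\varphi_0,\cdot)$ lies below $\Psi^*$ and touches it at $b_0$, so its value and derivative vanish there too. It is convex, because $\alpha$ and $\eta$ are concave in $b$. Therefore it is non-negative. Lowering $\lambda$ strictly increases $\Psi$ and shrinks the range of $b$, so that (8) fails. Thus $\Lambda=\lambda$ at $\varphi_0$. $\square$

## 3 Influence of the Covariance Structure

### 3.1 Bounds based on the number of random effects

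The next bounds hold for any numbers of groups and parameters.

**Theorem 4.**

a) *The gain is at most $q+1$.*

b) *If $q=1$, the gain is at most $\Lambda_2(R)$.*

*Neither bound can be improved.*

*Proof.* Sharpness of a) follows from Theorem 2 b) with $K\to\infty$. Sharpness of b) follows from Theorems 1 b) and 3.

Fix $\boldsymbol\xi$ and let $\lambda$ be the asserted bound. Apply the minimax theorem to $\operatorname{tr}\big(W(\lambda J(\xi_\theta)-J(\boldsymbol\xi))\big)$, as a function of $\theta$ and of $W\ge0$ with $\operatorname{tr}W=1$. It then suffices to show, for every $C$,
$$\operatorname{tr}\big(C^\top J(\boldsymbol\xi)C\big)\le\lambda\max_\theta\operatorname{tr}\big(C^\top J(\xi_\theta)C\big). \tag{9}$$

a) Let $\theta$ attain the maximum and let $B_i$ be the minimizer in (2) for $X=m_iM_\theta$. Put
$$Z_i=C-UB_i,\qquad\Gamma=\sum_i\mu_iZ_iZ_i^\top,\qquad\gamma=\operatorname{tr}(M_\theta\Gamma).$$
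The maximum equals $\sum_i\nu_i\operatorname{tr}(B_i^\top B_i)+\bar m\gamma$. The gradient of the maximized function with respect to the moment matrix is $\bar m\Gamma$. Optimality of $\theta$ therefore gives $\operatorname{tr}(M_j\Gamma)\le\gamma$ for all $j$.

Let $\bar Z=\sum_i\mu_iZ_i$, $\Delta_j=B_j-\sum_i\mu_iB_i$ and $\Omega=\sum_j\mu_j\Delta_j\Delta_j^\top$. Then $\Gamma=\bar Z\bar Z^\top+U\Omega U^\top$. The numbers $\ell_j=\operatorname{tr}(\Delta_j^\top\Omega^+\Delta_j)$ satisfy
$$\Delta_j\Delta_j^\top\le\ell_j\Omega,\qquad\sum_j\mu_j\ell_j=\operatorname{rank}\Omega\le q.$$
For every vector $y$ the Cauchy–Schwarz inequality gives
$$|Z_j^\top y|\le|\bar Z^\top y|+(\ell_j\,y^\top U\Omega U^\top y)^{1/2}\le\big((1+\ell_j)\,y^\top\Gamma y\big)^{1/2}.$$
Hence $\operatorname{tr}(Z_j^\top M_jZ_j)\le(1+\ell_j)\gamma$. Inserting $B_j$ in (2) with $X=m_jM_j$ yields
$$\operatorname{tr}\big(C^\top J(\boldsymbol\xi)C\big)\le\sum_j\nu_j\operatorname{tr}(B_j^\top B_j)+(q+1)\bar m\gamma,$$
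which implies (9).

b) Let $s\ge2$. We first reduce (9) to the case where $C$ is a vector. Put $\alpha_j=\operatorname{tr}(C^\top M_jC)$, $y_j=C^\top M_jU$ and $a_j=U^\top M_jU$. For $x_j\ge0$, formula (1) gives
$$\operatorname{tr}\Big(C^\top\psi\Big(\sum_jx_jM_j\Big)C\Big)=\sum_jx_j\alpha_j-\frac{|\sum_jx_jy_j|^2}{1+\sum_jx_ja_j}.$$
Replacing each $y_j$ by $|y_j|$ leaves the left-hand side of (9) unchanged and does not increase the right-hand side. The new expression corresponds to $C=e_1$, $U=e_2$ and the matrices
$$\begin{pmatrix}\alpha_j&|y_j|\\ |y_j|&a_j\end{pmatrix}\ge0.$$
So we may assume that $C$ is a vector and, by continuity, that all $M_j$ are non-singular.

Put $c=J(\boldsymbol\xi)C$. Since $(C^\top c)^2\le C^\top J(\xi_\theta)C\cdot c^\top J(\xi_\theta)^{-1}c$, it suffices to find $\theta$ with $c^\top J(\xi_\theta)^{-1}c\le\lambda\,c^\top J(\boldsymbol\xi)^{-1}c$. We follow the proof of Theorem 1 a) for this $c$. Step (5) now involves only the vector $g=(U^\top z_j)_j\in\mathbb R^s$. We therefore need a matrix $S$ with
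$$S^\top u=u,\qquad|Sg|^2\le\lambda|g|^2,\qquad H(S)\le\lambda. \tag{10}$$

The quantity $H(S)$ is the squared Hilbert–Schmidt norm of $S$ for the inner product $\langle x,y\rangle_*=\sum_ix_iy_i/m_i$. Let $E$ be a plane through the origin containing $g$ and $v=(m_iu_i)_i$, and let $\Pi$ be the $*$-orthogonal projection onto $E$. As $u^\top x=\langle v,x\rangle_*$, we have $u^\top\Pi=u^\top$.

Choose a Euclidean orthonormal basis of $E$ in which $\langle\cdot,\cdot\rangle_*$ is diagonal. The diagonal entries are $1/m_1'$ and $1/m_2'$, with $m_1',m_2'\in[\min m_i,\max m_i]$. After sign changes of the basis vectors, the functional $u^\top$ on $E$ is represented by a positive multiple of a unit vector $u'$ with non-negative entries.

Theorem 3, applied to $u'$ and $m_1',m_2'$, gives a map $S_E:E\to E$ that preserves this functional and whose squared Euclidean operator norm and squared $*$-Hilbert–Schmidt norm are at most $\Lambda_2(R)$. If $u'$ has a zero entry, take $S_E=u'u'^\top$. Then $S=S_E\Pi$ satisfies (10). $\square$

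### 3.2 Particular case of a random intercept

Let $l=1$, $\Sigma=1$ and $G=f^\top$, where the first component of $f$ is the constant $1$. Let $D=d\,e_1e_1^\top$. Put $\zeta_i=1/(1+m_id)$ and $\bar\zeta=\sum_i\mu_i\zeta_i$.

**Theorem 5.** *In every random intercept model and for all $\boldsymbol\xi$,*
$$J(\xi_\theta)\ge\frac34\,J(\boldsymbol\xi)\qquad\text{for}\qquad\theta_i=\frac34\,\mu_i+\frac14\,\frac{\mu_i\zeta_i}{\bar\zeta}.$$
*The constant $3/4$ cannot be improved by any choice of the common design.*

*Proof.* Let $\bar f_i=\int f\,d\xi_i$ and $V_i=M_i-\bar f_i\bar f_i^\top\ge0$. With $\bar f_\theta=\sum_i\theta_i\bar f_i$, formula (1) gives
$$\frac{J(\boldsymbol\xi)}{\bar m}=\sum_i\mu_i\big(V_i+\zeta_i\bar f_i\bar f_i^\top\big),\qquad\frac{J(\xi_\theta)}{\bar m}=M_\theta-(1-\bar\zeta)\bar f_\theta\bar f_\theta^\top. \tag{11}$$
Write $\theta_i=\frac34\mu_iz_i$ with $z_i=1+\zeta_i/(3\bar\zeta)>1$. Dropping the non-negative terms $\mu_i(z_i-1)V_i$, we obtain
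$$\frac{\frac43J(\xi_\theta)-J(\boldsymbol\xi)}{\bar m}\ge\sum_i\mu_i(z_i-\zeta_i)\bar f_i\bar f_i^\top-\frac34(1-\bar\zeta)\Big(\sum_i\mu_iz_i\bar f_i\Big)\Big(\sum_i\mu_iz_i\bar f_i\Big)^{\!\top}.$$
By the Cauchy–Schwarz inequality the right-hand side is non-negative definite if
$$\frac34(1-\bar\zeta)\sum_i\mu_i\frac{z_i^2}{z_i-\zeta_i}\le1. \tag{12}$$
For fixed $\bar\zeta$, the ratio $z_i^2/(z_i-\zeta_i)$ is a convex function of $\zeta_i\in[0,1]$, with endpoint values $1$ and $(1+3\bar\zeta)^2/(3\bar\zeta)$. The left-hand side of (12) is thus at most
$$\frac34(1-\bar\zeta)\Big(1-\bar\zeta+\frac{(1+3\bar\zeta)^2}{3}\Big)=1-\frac{\bar\zeta(1-3\bar\zeta)^2}{4}\le1.$$
Sharpness is shown in Section 4.1. $\square$

This rule distributes three quarters of the weight according to the groups' total numbers of observations. The remaining quarter follows the inverse variances of the group means.

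### 3.3 Unknown covariance matrix

The weights in Theorem 1 do not depend on $D$, but the optimal group-designs being mixed do. Without knowledge of $D$, the relevant constant is
$$\Lambda_0=\sup_{d\ge0}\ \frac{\bar m/(1+d\bar m)}{\sum_i\nu_im_i/(1+dm_i)}.$$
This is the reciprocal of the least relative efficiency of unequal versus equal cluster sizes, in the sense of van Breukelen et al. (2007).

**Theorem 6.**

a) *An L-optimal design of the fixed effects model, used in all groups, has L-efficiency at least $1/\Lambda_0$ for every $D$.*

b) *For every $\epsilon>0$ there are $\mathcal X$, $G$, $\Sigma$ and $c$ such that every $\boldsymbol\xi$, common or not, has c-efficiency at most $(1+\epsilon)/\Lambda_0$ for some $D$ of rank one.*

*Proof.* a) Simultaneous diagonalization of $M(\xi)$ and $D$ gives $J(\xi)\ge\psi(\bar mM(\xi))/\Lambda_0$. Concavity gives $J(\boldsymbol\xi)\le\psi(\bar mM_\mu)$. Since $\psi(X)(I+DX)=X$, the *L*-criterion at $\psi(\bar mM)$ equals $\operatorname{tr}(LM^-L^\top)/\bar m+\operatorname{tr}(LDL^\top)$. The optimal design of the fixed effects model minimizes this expression, and the claim follows.

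b) Fix $0<\tau<\min_im_i/\bar m$. Let $G(x)=(1,x^\top)$, $\Sigma=1$ and
$$\mathcal X=\{-\tau e_j,\ (1-\tau)e_j:\ j=1,\dots,K\}\subset\mathbb R^K,$$
and let $c^\top\beta_0$ be the intercept. Given $\boldsymbol\xi$, some axis $j$ has weight at most $s/K$ in every group. Take $D=d\,yy^\top$ with $d>0$ and $y=(1,e_j^\top/\tau)^\top$.

Then $G(x)y$ equals $1$ off this axis, $0$ at $x_-=-\tau e_j$, and $1/\tau$ at $x_+=(1-\tau)e_j$. Hence $y^\top M_iy\le\omega:=1+s/(K\tau^2)$. As $c^\top y=1$, the *c*-criterion at $\boldsymbol\xi$ is at least
$$\frac1{y^\top J(\boldsymbol\xi)y}\ge\Big(\omega\sum_i\frac{\nu_im_i}{1+dm_i}\Big)^{-1}.$$

For comparison, give group $i$ weight $\tau\bar m/m_i$ at $x_+$ and the remaining weight at $x_-$. The information is then
$$(1-\tau)\bar m\,G(x_-)^\top G(x_-)+\frac{\tau\bar m}{1+d\bar m/\tau}\,G(x_+)^\top G(x_+).$$
Since $c^\top=(1-\tau)G(x_-)+\tau G(x_+)$, the criterion equals $1/\bar m+d$. It remains to take $K$ large and $d$ nearly maximizing in the definition of $\Lambda_0$. $\square$

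For given $R$, the largest value of $\Lambda_0$ is $(1+\sqrt R)^2/(4\sqrt R)$. To see this, scale the $m_i$ to $[1,R]$ and bound the concave function $m/(1+dm)$ below by its chord. The ratio defining $\Lambda_0$ is then at most
$$\frac{(1+d)(1+dR)}{(1+d\bar m)(1+dR/\bar m)},$$
with equality for two groups. This expression is largest at $\bar m=1/d=\sqrt R$.

Thus the worst-case efficiency is of order $R^{-1/2}$ if $D$ is unknown, even when group-specific designs are allowed. If $D$ is known, a common design already achieves order $\ln\ln R/\ln R$. Table 1 compares the two situations for one random effect.

**Table 1.** Worst-case *L*-efficiency over all models with $q=1$ and all sizes with ratio $R$

| $R$ | 2 | 4 | 10 | 100 | $\to\infty$ |
|---|---|---|---|---|---|
| Best common design, $D$ known | 0.972 | 0.907 | 0.810 | 0.640 | 1/2 |
| Best group-designs, $D$ unknown | 0.971 | 0.889 | 0.730 | 0.331 | 0 |

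## 4 Example: Straight Line Regression

We return to the two-group example of Prus (2020), with $G(x)=(1,x)$, $\mathcal X=[0,1]$ and $\Sigma=1$. Both of its covariance structures turn out to be extremal.

### 4.1 Random intercept

Let $n_1=k^2$, $m_1=2$, $n_2=1$, $m_2=4k^2$ and $d=1/k$. Then $\mu=(1/3,2/3)$, and $(\zeta_1,\zeta_2)\to(1,0)$ as $k\to\infty$. We consider extrapolation to $x=3/2$, so that $c=(1,3/2)^\top$.

Observe the first group only at $1$, and the second with equal weights at $0$ and $1$. By (11),
$$\frac{J(\boldsymbol\xi)}{\bar m}\to\begin{pmatrix}1/3&1/3\\1/3&1/2\end{pmatrix},\qquad\bar m\,c^\top J(\boldsymbol\xi)^{-1}c\to\frac92 .$$
For any common design $\xi$ with mean $w$, the inequality $x^2\le x$ gives
$$\frac{J(\xi)_{22}}{\bar m}\le w-(1-\bar\zeta)w^2\le\frac1{4(1-\bar\zeta)}.$$
Its *c*-criterion, multiplied by $\bar m$, is therefore at least $\bar m\,c_2^2/J(\xi)_{22}\ge9(1-\bar\zeta)\to6$. Together with the bound of Theorem 5, this shows that the efficiency of the best common design tends to $3/4$. This proves the sharpness claim.

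### 4.2 Random slope

Let $D=\operatorname{diag}(0,d)$. Since $G(x)^\top G(x)\le(1-x)G(0)^\top G(0)+xG(1)^\top G(1)$, it suffices to consider designs on $\{0,1\}$. With the mean responses at $1$ and $0$ as parameters, this is the layout of Theorem 2 b) for $k=2$. The *D*-efficiency of the best common design can thus be arbitrarily close to $1/2$. By Theorem 4 no model with one random effect is worse.

For moderate ratios the loss is small. In the first case of Table 2 in Prus (2020) we have $n_1=n_2=1$, $m_1=2$, $m_2=8$ and $d=1$. The *D*-optimal weights at $1$ are $0.725$ and $0.181$, and $\det(NJ)=4(\sqrt6-1)^2\approx8.404$. A common weight $w$ gives
$$\det(NJ)=10(1-w)\Big(\frac{2w}{1+2w}+\frac{8w}{1+8w}\Big),$$
with maximum about $7.568$ near $w=0.29$. Although the optimal group-designs are very different, this common design has *D*-efficiency $0.949$. The guarantee for $R=4$ is $0.907$.

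## 5 Discussion

We have determined the largest possible benefit of adapting the design to the number of observations per unit. For given sizes it is the constant (4). It is unbounded over all sizes, but grows only like $\ln N/\ln\ln N$, and a large gain requires many random effects. In random intercept models a common design loses at most one quarter of the information.

Two constants remain undetermined. For given sizes, $1/\Lambda$ is the exact worst case for the *c*- and *L*-criteria, but for the *D*-criterion we have shown sharpness only in the limits of Theorem 2 b). For given $R$, with unrestricted numbers of groups and random effects, we know the largest gain only asymptotically. All results concern approximate designs for the estimation of the mean parameters. Exact designs and the prediction of individual parameters would need separate arguments.
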